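# Boundedness, linearity and tail behaviour of kernel weighted importance sampling for off-policy evaluation in contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel weighted importance sampling (Kernel-WIS) was proposed as a way to obtain both the boundedness of weighted importance sampling (WIS) and the linearity of vanilla importance sampling. This article determines when it succeeds. For symmetric kernels, Kernel-WIS is shown to remain in the reward range exactly when its smoothing matrix is doubly stochastic and positive semidefinite. Every such estimator is then shown to equal a sum of independent terms, up to an explicit remainder and exponentially small deviations. The result is a two-sided PAC-Bayes bound with dimension-free constants, which covers bounded rewards, integrable weights and propensities that are wrong by a context-dependent factor.

For finite-variance weights with a common mean and regular smoothing matrices, the worst-case error at every sufficiently high confidence level is determined up to constants. When the common mean is unknown, the smallest sub-Gaussian constant of any estimator has order $(n/\log n)^{1/4}$. Kernel-WIS with about $\sqrt{n\log n}$ neighbours attains this order, whilst the constant of WIS has order $(n/\log n)^{1/2}$.

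## 1. Introduction

In off-policy evaluation (OPE), the value of an evaluation policy $\pi_e$ is estimated from contexts, actions and rewards $(s_i,a_i,r_i)_{i=1}^n$ collected by a logging policy $\pi_l$. The analyst holds a behaviour policy $\pi_\beta$, which approximates $\pi_l$, and forms the weights
$$w_i=\frac{p_{\pi_e}(a_i|s_i)}{p_{\pi_\beta}(a_i|s_i)}.$$
Throughout, rewards lie in $[0,1]$, and all probabilities and expectations are conditional on the contexts. Define
$$z_i=\mathbb E[w_i],\qquad \omega_i=\frac{w_i}{z_i},\qquad v_i=\mathbb E[\omega_ir_i],\qquad J_n=\frac1n\sum_{i=1}^n v_i .$$

The estimand $J_n$ is the value, at the observed contexts, of the policy with density proportional to $p_{\pi_e}p_{\pi_l}/p_{\pi_\beta}$. Under the usual identifiability conditions, that policy is $\pi_e$ in each of the following cases:

- The behaviour policy is an oracle, so that $z_i=1$;
- The weights are wrong by a factor that depends only on the context, such as an unknown normalising constant;
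- The evaluation policy is deterministic and $\pi_\beta$ is any policy that gives its actions positive probability.

The population value differs from $J_n$ by a centred average of independent bounded variables, to which standard inequalities apply. The letters $C$ and $c$ denote positive universal constants, unless a dependence is stated, and $\asymp$ denotes equality up to such constants.

### 1.1 Why normalise locally?

The vanilla estimator, $n^{-1}\sum_i w_ir_i$, is a sum of independent terms but can leave $[0,1]$. The WIS estimator, $\sum_iw_ir_i/\sum_iw_i$, stays in $[0,1]$, but one extreme weight can displace every other observation.

Spear et al. (2026) proposed Kernel-WIS, which divides each weight by a kernel average of the weights at nearby contexts. They proved consistency under correct propensities, weights bounded above and below, and conditions on the kernel and context density. They also observed gains over WIS under misspecification. Boundedness was supported empirically and tail behaviour was left open. A PAC-Bayes bound was identified as the most valuable next result.

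### 1.2 Related work

#### 1.2.1 Monte Carlo importance sampling

For unnormalised weights, a median of WIS estimates has sub-Gaussian deviations at a confidence level chosen in advance (Dau, 2022). Block and Shetty (2026) bound the error of WIS without assuming finite variance. Devroye et al. (2016) show that no estimator of a mean is sub-Gaussian at many confidence levels under an unknown finite variance alone. Theorem 6 uses a two-point argument of their type and finds the order of the loss for self-normalised importance sampling.

#### 1.2.2 Importance sampling in OPE

Clipped and smoothed weights give exponential tails (Ionides, 2008; Metelli et al., 2021), and Sakhi et al. (2024) give PAC-Bayes bounds for them. These guarantees use correctly normalised weights, and the estimators need not have the boundedness advocated by Kallus and Uehara (2019). For WIS, Kuzborskij and Szepesvári (2019) and Kuzborskij et al. (2021) obtain semi-empirical bounds whose variance proxy depends on the weights alone.

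To first order, WIS is the vanilla estimator with a constant baseline (see Jeunen and Gupta, 2026). Nonparametrically estimated propensities similarly supply a context-dependent baseline (Hirano et al., 2003). Theorem 2 is a finite-sample, exponential form of this effect that needs no smoothness.

#### 1.2.3 Kernel normalisation

Doubly stochastic scaling is due to Sinkhorn (1964) and was applied to smoothers by Milanfar (2013). The total Kernel-WIS weight is a "diversity of order zero" in the sense of Leinster and Meckes (2016). The sufficiency half of Theorem 1 can be deduced from their Theorem 6.1, although a direct proof is given here.

### 1.3 Contributions

The primary contribution is Theorem 2, which shows that boundedness of Kernel-WIS implies approximate linearity at an exponential scale. The analysis provides:

- A characterisation of the symmetric kernels for which Kernel-WIS is bounded, with a repair for every non-negative positive semidefinite kernel (Theorem 1);
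- For bounded Kernel-WIS, a PAC-Bayes bound whose leading term is that of Bernstein's inequality (Corollary 3);
- Asymptotic normality under uniformly square-integrable weights with a common mean, with a sharp condition on the smoother (Corollary 4);
- Matching upper and lower tail bounds for regular smoothers and finite-variance weights with a common mean (Theorem 5);
- A proof that, when this mean is unknown, Kernel-WIS attains the best trade-off between two worst-case measures of typical error and tail error, up to constants and among all estimators (Theorem 6).

## 2. Methods

### 2.1 Kernel-WIS estimator

Let $G_{ij}=k_h(s_i,s_j)$ be symmetric and non-negative with positive diagonal. Let $K_{ij}=G_{ij}/\sum_lG_{il}$ be the associated *smoother*. The estimator of Spear et al. (2026) is
$$\hat J_K=\hat J_K(r)=\frac1n\sum_{i=1}^n\alpha_ir_i,\qquad \alpha_i=\frac{w_i}{(Kw)_i},$$
with $\alpha_i=0$ when $w_i=0$. The choice $K_{ij}=1/n$ gives WIS. Averaging within groups of identical contexts gives their State-WIS estimator.

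This estimator can leave $[0,1]$. Take the radial basis function (RBF) kernel $\exp(-\|s-s'\|^2/(2h^2))$ and set all rewards to one.

- With contexts $(-h,0,h)$ and weights $(1,0,1)$, the estimate is $1.02$ to two decimal places.
- Let $n=2m$. Place $m$ contexts with weight zero at the origin of $\mathbb R^m$. Place one context with weight one on each axis, at distance $h\sqrt{\log m}$. Each of the latter has $\alpha_i\ge\sqrt m/2$, so $\hat J_K\ge\sqrt{n/32}$.

### 2.2 Balanced Kernel-WIS estimator

A smoother is called *balanced* if it is symmetric and positive semidefinite. A balanced smoother is doubly stochastic and has eigenvalues in $[0,1]$. In particular,
$$\sum_iK_{ij}^2\le K_{jj}.\tag{1}$$

**Theorem 1 (Boundedness of Kernel-WIS).** *For $G$ and $K$ as in section 2.1, the following are equivalent:*

*(a) $\hat J_K\in[0,1]$ for all $w\in[0,\infty)^n$ and $r\in[0,1]^n$;*

*(b) the same holds for all $w$ in some neighbourhood of $(1,\dots,1)$;*

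*(c) $K$ is balanced.*

*Moreover, if $G$ is positive semidefinite, there is a positive vector $x$ for which $(x_iG_{ij}x_j)_{ij}$ is a balanced smoother.*

The repair is therefore a Sinkhorn rescaling of the kernel matrix. It uses only the contexts and preserves the zeros of the kernel.

A balanced smoother is called *$(M,\nu)$-local* if each row has at most $M$ non-zero entries and $\operatorname{tr}K\le\nu n/M$. By (1), $\nu\geq1$. For any contexts and any $M\in[1,n]$, averaging within $\lceil n/\lfloor M\rfloor\rceil$ groups of size at most $M$ is $(M,3)$-local. Section 2.4 treats compactly supported kernels.

### 2.3 Theoretical results

The following assumptions are used:

1. Given the contexts, the pairs $(w_i,r_i)$ are independent;
2. $r_i\in[0,1]$, $w_i\ge0$ and $0<z_i<\infty$;
3. $K$ is balanced and depends on the data only through the contexts.

Assumption 1 permits a behaviour policy fitted on separate data. Nothing is assumed about the dimension or distribution of the contexts. All proofs are in appendix A.

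#### 2.3.1 Linearity and the PAC-Bayes bound

Fix $\tau\ge1$ and let $u_i=\min(\omega_i,\tau)$. The level $\tau$ belongs to the analysis and does not alter the estimator. The comparison estimator is
$$\hat J_{\rm Lin}=\frac1n\sum_{i=1}^n\big[u_ir_i-(Kv)_i(u_i-1)\big].$$
It is a sum of independent terms and uses the unknown smoothed value function $Kv$ as a baseline. Its variance is $V/n$, where
$$V=\frac1n\sum_i\operatorname{Var}\big[u_i(r_i-(Kv)_i)\big].$$

The remainder is $\Delta=b+D+\Psi+\Omega$, whose terms are defined in table 1.

| Term | Definition | Source |
|---|---|---|
| $b$ | $n^{-1}\sum_i\big(1-z_i/(Kz)_i\big)_+$ | Local variation of the misspecification |
| $D$ | $n^{-1}\sum_i\mathbb E[\omega_i\min(1,K_{ii}\omega_i)]$ | A weight's share of its own denominator |
| $\Psi$ | $n^{-1}\sum_i\mathbb E(\omega_i-\tau)_+$ | Truncation |
| $\Omega$ | $n^{-1}\sum_j\big(\sum_i\min\{1,K_{ij}w_j/(Kz)_i\}-\tau\big)_+$ | Weights that dominate more than $\tau$ denominators |

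*Table 1: The terms of the remainder. Only $\Omega$ is random.*

**Theorem 2 (Linearity of bounded Kernel-WIS).** *Under assumptions 1 to 3, for every $\tau\ge1$ and either choice of sign,*
$$\mathbb E\exp\left\{\frac{n}{C\tau}\Big[\pm\big(\hat J_K-\hat J_{\rm Lin}\big)-C\Delta\Big]\right\}\le1 .$$
*The same holds with $\hat J_K$ replaced by any statistic in $[\hat J_K(r),\,1-\hat J_K(1-r)]$.*

The interval contains the renormalised estimator $\hat J_K(r)/\hat J_K(1)$, which is equivariant under shifts of the reward.

The idea of the proof is as follows. Convexity of $1/x$ bounds Kernel-WIS from below, however small its denominators become. Boundedness gives $\hat J_K(r)\le1-\hat J_K(1-r)$, so a lower bound for the reward $1-r$ is an upper bound for $r$. No denominator ever has to be bounded away from zero.

**Corollary 3 (PAC-Bayes bound).** *Let $\theta$ measurably index pairs of weights and smoothers that satisfy assumptions 1 to 3. Fix a prior $\rho_0$, which may depend on the contexts, and fix $\tau\ge1$, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every distribution $\rho$ satisfies*
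$$\mathbb E_{\theta\sim\rho}\big|\hat J_K-J_n\big|\le\mathbb E_{\theta\sim\rho}\Big[\frac V{2\gamma}+C\Delta\Big]+(\gamma+C\tau)\,\frac{\mathrm{KL}(\rho\|\rho_0)+\log(2/\delta)}n .$$
*For a single $\theta$, with probability at least $1-\delta$,*
$$\big|\hat J_K-J_n\big|\le\sqrt{\frac{2V\log(2/\delta)}n}+C\Big(\Delta+\frac{\tau\log(2/\delta)}n\Big).\tag{2}$$

Since $\theta$ may include both the policy and the bandwidth, the two can be selected on the same data.

Suppose that $\mathbb E\omega_i^2\le\sigma^2$ for all $i$. Then $V\le\sigma^2$, $\Psi\le\sigma^2/\tau$ and
$$D\le D_\sigma:=\frac1n\sum_i\min(1,\sigma^2K_{ii})\le\frac{\sigma^2\operatorname{tr}K}n .$$
Two cases of (2) are of particular interest.

*Bounded oracle weights, any balanced smoother.* Take $\tau=w_{\max}$, the upper bound on the weights. Then $b=\Psi=\Omega=0$, and
$$|\hat J_K-J_n|\le\sqrt{\frac{2V\log(2/\delta)}n}+C\,\frac{\sigma^2\operatorname{tr}K+w_{\max}\log(2/\delta)}n .$$

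*Unbounded, misspecified weights, $(M,\nu)$-local smoother.* Take $\tau=M$. Then $\Omega=0$, and
$$|\hat J_K-J_n|\le\sqrt{\frac{2V\log(2/\delta)}n}+C\Big(b+\frac{\nu\sigma^2}M+\frac{M\log(2/\delta)}n\Big).\tag{3}$$

The term $b$ quantifies robustness to misspecification. It compares each $z_i$ with its neighbours, so it can be small when $z$ is far from one. If $\log z$ is $\lambda$-Lipschitz in the context and the kernel vanishes beyond distance $h$, then $b\le\lambda h$. The term cannot be removed: when $\omega\equiv1$ and $r_i=\mathbb 1\{z_i<(Kz)_i\}$, the error is exactly $b$.

**Corollary 4 (Asymptotic normality).** *Consider a sequence of problems that satisfy assumptions 1 to 3 with $z_1=\dots=z_n$. Suppose that the $\omega_i^2$ are uniformly integrable over $i$ and $n$, and that*
$$V_\infty=\frac1n\sum_i\operatorname{Var}[\omega_i(r_i-(Kv)_i)]$$
*is bounded away from zero. If $\operatorname{tr}K=o(\sqrt n)$, then*
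$$\sqrt{n/V_\infty}\,(\hat J_K-J_n)\xrightarrow{d}\mathcal N(0,1).$$
*For any sequence of balanced smoothers with $\operatorname{tr}K\ne o(\sqrt n)$, the conclusion fails for some bounded weights that meet the other conditions.*

#### 2.3.2 Tail behaviour

For $\sigma\ge2$, let $\mathcal P(\sigma)$ contain the laws that satisfy assumptions 1 and 2, have $\mathbb E\omega_i^2\le\sigma^2$, and have $z_1=\dots=z_n$. The common value of the $z_i$ is unknown. For an estimator $T$, meaning any function of $(s_i,w_i,r_i)_{i\le n}$, define
$$q_T(\sigma,\delta)=\inf\big\{\varepsilon:\ P(|T-J_n|>\varepsilon)\le\delta\text{ for all }P\in\mathcal P(\sigma)\big\}.$$

The tails of Kernel-WIS are governed by the *reach* of the smoother,
$$N_j(t)=\sum_i\min(1,tK_{ij}),\qquad N(t)=\max_jN_j(t).$$
The reach measures how many denominators a weight of size $t$ can dominate. A smoother is called *$\kappa$-regular* if $N_j\ge N/\kappa$ for every $j$. It is $1$-regular when its rows are permutations of one another.

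Write $\ell=\log(1/\delta)$, $t_0=\sigma\sqrt{n/\ell}$ and $t_1=\sigma\sqrt{n/\delta}$. Set
$$\Lambda=\sup_{0<t\le t_1}\frac{N(t)}{\log(e+t^2/t_0^2)},\qquad \varepsilon_K=\min\Big\{1,\ D_\sigma+\sigma\sqrt{\frac\ell n}+\frac{\ell\Lambda}n\Big\}.$$

**Theorem 5 (Tails of Kernel-WIS).** *Let $K$ satisfy assumption 3, $\sigma\ge2$ and $\delta\le1/8$. Then*
$$q_{\hat J_K}(\sigma,\delta)\le C\varepsilon_K.$$
*If $K$ is also $\kappa$-regular and $\delta\le\delta_\kappa$, then*
$$q_{\hat J_K}(\sigma,\delta)\ge c_\kappa\varepsilon_K.$$
*Here $c_\kappa,\delta_\kappa>0$ depend only on $\kappa$.*

#### 2.3.3 Optimality among all estimators

The benchmark error is $\sigma\sqrt{\log(1/\delta)/n}$. Define
$$\Gamma_0(T)=\sup_{\sigma\ge2}\frac{q_T(\sigma,1/8)}{\sigma\sqrt{\log(8)/n}},\qquad \Gamma_\infty(T)=\sup_{\sigma\ge2,\ \delta\le1/8}\frac{q_T(\sigma,\delta)}{\sigma\sqrt{\log(1/\delta)/n}} .$$
The first measures typical error. The second is the *sub-Gaussian constant* of $T$.

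**Theorem 6 (Optimality of local normalisation).** *Let $n\ge9$ and $I=[\sqrt{n\log n},\,n]$.*

*(a) For every $M\in I$, Kernel-WIS with an $(M,\nu)$-local smoother has*
$$\Gamma_0\le C\sqrt{\nu n/M},\qquad\Gamma_\infty\le C\sqrt{\nu M/\log M}.$$

*(b) For every estimator $T$, there is an $M\in I$ with*
$$\Gamma_0(T)\ge c\sqrt{n/M},\qquad\Gamma_\infty(T)\ge c\sqrt{M/\log M}.$$

*Consequently, every estimator is matched in both measures, up to universal constants, by a Kernel-WIS estimator. Moreover,*
$$\inf_T\Gamma_\infty(T)\asymp\Big(\frac n{\log n}\Big)^{1/4},\qquad\Gamma_\infty(\mathrm{WIS})\asymp\Big(\frac n{\log n}\Big)^{1/2}.$$

A self-normalised estimator is unchanged when all weights are multiplied by a constant. Part (b) therefore applies to every such estimator even under an oracle behaviour policy.

### 2.4 Bandwidth selection

The results suggest choosing the bandwidth through the neighbourhood size $M$.

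- If $\sigma$ and $\delta$ are specified, take $M\asymp\sigma\sqrt{n/\ell}$. Provided this lies in $[1,n]$ and $\nu$ is bounded, (3) gives an error of order $b+\sigma\sqrt{\ell/n}$. For policy learning, the Kullback–Leibler budget is added to $\ell$.
- If they are not specified, take $M\asymp\sqrt{n\log n}$. For bounded $\nu$, this minimises the order of the sub-Gaussian constant and meets the trace condition of Corollary 4.

Compactly supported kernels give local smoothers. Let the contexts lie in $[0,1]^d$, let $h\le1$, and balance a non-negative, continuous, positive semidefinite kernel $k((s-s')/h)$ with $k(0)=1$ and support in the unit ball. Divide the cube into $O(h^{-d})$ cells within which the kernel is at least $1/2$. In each cell, the row with the largest scaling factor gives
$$\sum_iK_{ii}=\sum_ix_i^2\le\Big(\max_ix_i\Big)\sum_ix_i\le2.$$
Hence $\operatorname{tr}K=O(h^{-d})$. If every ball of radius $h$ contains $O(nh^d)$ contexts, the smoother is $(M,\nu)$-local with $M\asymp nh^d$ and $\nu$ bounded in $n$.

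## 3. Worked examples

Let the contexts form a regular grid of $n$ points on the $d$-dimensional unit torus, and let $n^{-1/d}\le h\le1$. Consider the periodised RBF kernel and the periodised triangular kernel $\prod_{a=1}^d(1-|s_a-s'_a|/h)_+$. Both have non-negative Fourier coefficients, and their rows are permutations of one another. Their smoothers are thus balanced and $1$-regular without any rescaling.

**Corollary 7 (Choice of kernel).** *On this grid, let $\sigma\ge2$, $\delta\le\delta_1$ and $n\ge\sigma^2/\delta$. Up to constants that depend only on $d$, the quantile $q(\sigma,\delta)$ at the best bandwidth is as in table 2.*

| Estimator | Worst-case error at confidence $1-\delta$ |
|---|---|
| WIS | $\sigma n^{-1/2}\,\delta^{-1/2}$ |
| Kernel-WIS, RBF, $d\le2$ | $\sigma n^{-1/2}\log^{1/2}(1/\delta)$ |
| Kernel-WIS, RBF, $d\ge3$ | $\sigma n^{-1/2}\log^{d/4}(1/\delta)$ |
| Kernel-WIS, triangular, any $d$ | $\sigma n^{-1/2}\log^{1/2}(1/\delta)$ |

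*Table 2: Tail behaviour on a regular grid. Each entry is both an upper and a lower bound.*

Local normalisation replaces the polynomial dependence of WIS on $1/\delta$ by a polylogarithmic one. The kernel matters, however. Under the RBF kernel, an extreme weight reaches ever more neighbours as it grows. From dimension three onwards, no bandwidth in this range gives the sub-Gaussian rate.

## 4. Limitations

### 4.1 Misspecification

For a stochastic evaluation policy, propensity errors that vary between actions move $J_n$ away from the value of $\pi_e$. That difference is not controlled. Theorems 5 and 6 concern a common $z_i$, and no minimax claim is made when $z$ varies.

### 4.2 Scope of the optimality results

The lower bounds are worst-case statements. Theorem 6 compares two summaries of the error distribution, so another estimator may be better at a particular $(\sigma,\delta)$. It does not constrain estimators that use the knowledge that $z_i=1$.

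### 4.3 Practical use

The constant $C$ has not been optimised, and no experiments were run. The locality constant $\nu$ of a compactly supported kernel can grow quickly with dimension. Unbalanced smoothers are not covered by the concentration results.

## 5. Conclusion

The analysis settles the two properties that motivated Kernel-WIS:

- For symmetric kernels, boundedness holds exactly for balanced smoothers;
- Boundedness then yields linearity, up to the remainder in table 1, and with it a PAC-Bayes bound;
- For finite-variance weights with an unknown common mean, the neighbourhood size traces the optimal trade-off between $\Gamma_0$ and $\Gamma_\infty$, with WIS at one end.

These results favour a compactly supported, balanced kernel. Sharper remainder constants and the time-dependent setting are left for future work.

## Appendix A. Theoretical results

Three standard results are used (Boucheron et al., 2013; Tsybakov, 2009).

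- **Bernstein.** For independent centred $Z_i$ with $|Z_i|\le\tau$, and $0<\lambda<3/\tau$,
$$\log\mathbb Ee^{\lambda\sum_i Z_i}\le\frac{\lambda^2\sum_i\operatorname{Var}Z_i}{2(1-\lambda\tau/3)}.$$
- **Change of measure.** $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^f$.
- **Testing.** For any event $A$,
$$P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P\|Q)+\log2.$$

### A.1 Proof of Theorem 1

Assume (c). For $i,j$ in the support of $w$,
$$\alpha_i\alpha_j\le\tfrac12\big(\alpha_i^2w_j/w_i+\alpha_j^2w_i/w_j\big).$$
Symmetry of $K$ gives $\alpha^\top K\alpha\le\sum_{i:w_i>0}\alpha_i^2(Kw)_i/w_i=\sum_i\alpha_i$. Therefore
$$0\le(\alpha-\mathbf 1)^\top K(\alpha-\mathbf 1)=\alpha^\top K\alpha-2\sum_i\alpha_i+n\le n-\sum_i\alpha_i .$$
This proves (a), which implies (b).

Assume (b). For $w=\mathbf 1+\epsilon y$,
$$\sum_i\alpha_i=n+\epsilon\,\mathbf 1^\top(y-Ky)+\epsilon^2\big(\|Ky\|^2-y^\top Ky\big)+O(\epsilon^3).$$
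This is at most $n$ for all small $\epsilon$ of either sign. Hence the columns of $K$ sum to one, and $y^\top Ky\ge\|Ky\|^2\ge0$ for all $y$.

Let $g_i=\sum_jG_{ij}$. Multiplying $\sum_iG_{ij}/g_i=1$ by $g_j$, summing over $j$ and symmetrising gives
$$\sum_{i,j}G_{ij}\big(g_j/g_i+g_i/g_j-2\big)=0 .$$
Thus $g_i=g_j$ whenever $G_{ij}>0$. So $K$ is symmetric, and (c) follows.

Finally, $\frac12x^\top Gx-\sum_i\log x_i$ attains its minimum on $(0,\infty)^n$, because $G$ is non-negative with positive diagonal. At the minimum, $x_i(Gx)_i=1$ for all $i$. The rescaled matrix is therefore stochastic, and it inherits symmetry and positive semidefiniteness from $G$. ∎

### A.2 Two lemmas

Following Koolen et al. (2016), write $X\preceq_aY$ if $\mathbb E\exp\{(X-Y)/a\}\le1$. The relation depends only on $X-Y$ and has three properties:

- It persists when $a$ is increased, by Jensen's inequality;
- Relations at scales $a$ and $a'$ can be added or chained at scale $a+a'$, by Hölder's inequality;
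- Multiplying both sides by a positive constant multiplies the scale by that constant.

Write $X\preceq Y$ for $X\preceq_{C\tau}Y$.

**Lemma 8.** *(a) Let $Z_j$ be martingale differences with $|Z_j|\le C\tau$ and conditional variances at most $\tau Q_j$, where the $Q_j$ are predictable. Then $\sum_jZ_j\preceq\epsilon\sum_jQ_j$ for any fixed numerical $\epsilon>0$.*

*(b) If the $Z_j\in[0,C\tau]$ are independent, then $\sum_jZ_j\preceq2\sum_j\mathbb EZ_j$.*

*Proof.* Let $a=\tau\max(C,1/\epsilon)$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{Z_j/a}$ is at most $e^{\tau Q_j/a^2}\le e^{\epsilon Q_j/a}$. Iteration gives (a). For (b), centre the variables and take $Q_j=C\,\mathbb EZ_j$ and $\epsilon=1/C$. ∎

The second lemma shows that $b$ controls the effect of misspecification on the whole smoother. Define
$$\zeta_i=\frac{z_i}{(Kz)_i},\qquad c_i=\min(1,\zeta_i),\qquad P_{ij}=\frac{K_{ij}z_j}{(Kz)_i},\qquad\tilde P_{ij}=\min(P_{ij},2K_{ij}).$$
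Then $\alpha_i=\zeta_i\omega_i/(P\omega)_i$ and $\sum_i(1-c_i)=nb$. The rows of $P$ sum to one. The rows of $\tilde P$ sum to at most one, and its columns to at most two.

**Lemma 9.** *With double sums restricted to $K_{ij}>0$,*
$$\sum_i(\zeta_i-1)_+\le nb,\qquad\sum_{i,j}(P_{ij}-\tilde P_{ij})\le8nb,\qquad\sum_{i,j}\frac{(\tilde P_{ij}-K_{ij})^2}{K_{ij}}\le24nb .$$

*Proof.* Theorem 1 applied to the weights $z$ gives $\sum_i\zeta_i\le n$, which is the first claim.

Next, $P_{ij}P_{ji}=K_{ij}^2\zeta_i\zeta_j$. Pairing $(i,j)$ with $(j,i)$ and using the arithmetic–geometric mean inequality,
$$\sum_{i,j}\sqrt{P_{ij}K_{ij}}\ge\sum_{i,j}K_{ij}(\zeta_i\zeta_j)^{1/4}\ge\sum_{i,j}K_{ij}(c_i+c_j-1)=n-2nb .$$
Hence $\sum_{i,j}(\sqrt{P_{ij}}-\sqrt{K_{ij}})^2\le4nb$. The other claims follow on taking $x=\sqrt{P_{ij}/K_{ij}}$ in
$$(x^2-2)_+\le2(x-1)^2,\qquad(\min(x^2,2)-1)^2\le6(x-1)^2 .\qquad∎$$

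### A.3 Proof of Theorem 2

Let $\xi_i=u_i-\mathbb Eu_i$, $y_i=c_iu_ir_i$ and $m_i=\mathbb Ey_i$. Then $-1\le\xi_i\le\tau$ and $0\le y_i\le\tau$, and both variables have variance at most $\tau$. Also,
$$0\le m_i\le v_i\le1,\qquad\sum_i(v_i-m_i)\le n(b+\Psi),\qquad\operatorname{tr}K\le\tfrac43nD.\tag{4}$$
The last inequality follows from $x\min(1,K_{ii}x)\ge K_{ii}(x-\frac14)$.

**Step 1: a lower bound that separates past and future.** Let $e_{ij}=P_{ij}\omega_j-\tilde P_{ij}u_j\ge0$, and define
$$U_i^-=\sum_{j<i}\tilde P_{ij}\xi_j,\qquad F_i^-=\sum_{j<i}e_{ij},\qquad S_i=P_{ii}\omega_i .$$
Define $U_i^+$ and $F_i^+$ by the same sums over $j>i$. Then
$$(P\omega)_i\le1+U_i^-+U_i^++F_i^-+F_i^++S_i.$$
Write $\bar x=\min(x,2)$. It follows that
$$\alpha_ir_i\ge y_i\big(1-\bar U_i^--\bar U_i^+-\bar F_i^--\bar F_i^+-\bar S_i\big).$$
Indeed, if no term is capped, this follows from $1/x\ge2-x$. If one term is capped, the other four sum to at least $-1$, so the right side is not positive. Summing over $i$ gives
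$$\begin{aligned}n(\hat J_{\rm Lin}-\hat J_K)\le{}&n\Psi+\sum_i\big[(1-c_i)u_i+y_i\bar S_i\big]+\sum_iy_i(\bar F_i^-+\bar F_i^+)\\&+\sum_i(y_i-m_i)(\bar U_i^-+\bar U_i^+)+\sum_jd_j\xi_j,\end{aligned}\tag{5}$$
where $d_j=\sum_{i\ne j}m_i\tilde P_{ij}-(Kv)_j$ and $m_i\bar U_i^\pm\le m_iU_i^\pm$ has been used. Steps 2 to 5 bound the four sums in order.

**Step 2: the diagonal terms.** The summands are independent and lie in $[0,3\tau]$. Since $P_{ii}=\zeta_iK_{ii}$,
$$\bar S_i\le2\min(1,K_{ii}\omega_i)+(\zeta_i-1)_+.$$
By Lemmas 8(b) and 9, the first sum in (5) is $\preceq Cn(b+D)$.

**Step 3: the excess terms.** The variable $\bar F_i^-\in[0,2]$ depends only on observations before $i$. Thus the $(y_i-m_i)\bar F_i^-$ are martingale differences with conditional variances at most $2\tau\bar F_i^-$. Lemma 8(a) gives $\sum_iy_i\bar F_i^-\preceq2\sum_i\bar F_i^-$. Reversing the order of the observations gives the same relation for $F^+$.

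Let $X_j=\sum_i\min(1,e_{ij})$, which depends only on observation $j$. As $e_{ij}\le K_{ij}w_j/(Kz)_i$,
$$\sum_i(\bar F_i^-+\bar F_i^+)\le2\sum_jX_j\le2\sum_j\min(X_j,\tau)+2n\Omega .$$
Moreover, $e_{ij}=(P_{ij}-\tilde P_{ij})\omega_j+\tilde P_{ij}(\omega_j-\tau)_+$. Lemma 9 then gives $\sum_j\mathbb EX_j\le8nb+2n\Psi$. By Lemma 8(b), the second sum in (5) is $\preceq Cn(b+\Psi+\Omega)$.

**Step 4: the interaction terms.** By Lemma 8(a),
$$\sum_i(y_i-m_i)\bar U_i^-\preceq\sum_i(\bar U_i^-)^2.$$
The right side is controlled by a potential that dominates its own quadratic variation.

Let $H(x)=x^2$ for $|x|\le2$, and $H(x)=4|x|-4$ otherwise. Then $|H'|\le4$, $(H')^2\le4H$ and
$$H(x+t)\le H(x)+H'(x)t+\min(t^2,8|t|).\tag{6}$$
For $j\le i$, let $x_{ij}=\sum_{l<j}\tilde P_{il}\xi_l$, so that $x_{ii}=U_i^-$. Define
$$\Phi=\sum_i\Big[H(x_{ii})+\sum_{j<i}\tilde P_{ij}H(x_{ij})\Big]\ \ge\ \sum_i(\bar U_i^-)^2 .$$

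Telescope each $H(x_{ij})$ over $l<j$ using (6). In row $i$, increment $l$ receives the total coefficient
$$\eta_{il}=1+\sum_{j:\,l<j<i}\tilde P_{ij}\in[1,2].$$
Using $\tilde P\le2K$ and (1),
$$\Phi\le\sum_lf_l\xi_l+32\sum_l\min(K_{ll}\xi_l^2,|\xi_l|),\qquad f_l=\sum_{i>l}\eta_{il}\tilde P_{il}H'(x_{il}).\tag{7}$$

Each $f_l$ is predictable and $|f_l|\le16$. By the Cauchy–Schwarz inequality,
$$\sum_lf_l^2\le32\sum_l\sum_{i>l}\tilde P_{il}H(x_{il})\le32\Phi .$$
Lemma 8(a) with $\epsilon=1/64$ therefore gives $\sum_lf_l\xi_l\preceq\Phi/2$.

The variables $\min(K_{ll}\xi_l^2,|\xi_l|)$ are independent and lie in $[0,\tau]$. Since $-1\le\xi_l\le\omega_l$, their means sum to at most $\operatorname{tr}K+nD$. Lemma 8(b), (4) and (7) now give $\Phi\preceq\Phi/2+CnD$, and hence $\Phi\preceq CnD$. The same argument in reverse order treats $U^+$. The third sum in (5) is thus $\preceq CnD$.

**Step 5: the baseline.** As $|d_j|\le2$, Lemma 8(a) gives $\sum_jd_j\xi_j\preceq\sum_jd_j^2$. Furthermore,
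$$|d_j|\le\sum_i|\tilde P_{ij}-K_{ij}|+\sum_iK_{ij}(v_i-m_i)+2K_{jj}.$$
By the Cauchy–Schwarz inequality, the square of the first term is at most $\sum_i(\tilde P_{ij}-K_{ij})^2/K_{ij}$. The second term and $K_{jj}$ lie in $[0,1]$, so they dominate their squares. Lemma 9 and (4) give $\sum_jd_j^2\le Cn(b+\Psi+D)$.

**Step 6: boundedness supplies the other side.** Steps 1 to 5 show that, for every reward in $[0,1]$,
$$n\big(\hat J_{\rm Lin}(r)-\hat J_K(r)\big)\preceq Cn\Delta .$$
The remainder does not depend on the reward. Replacing $r$ by $1-r$ replaces $v$ by $1-v$, so $\hat J_{\rm Lin}(1-r)=1-\hat J_{\rm Lin}(r)$. By Theorem 1, $\hat J_K(r)\le1-\hat J_K(1-r)$. Any statistic $T$ between these two values satisfies
$$\hat J_{\rm Lin}(r)-T\le\hat J_{\rm Lin}(r)-\hat J_K(r),\qquad T-\hat J_{\rm Lin}(r)\le\hat J_{\rm Lin}(1-r)-\hat J_K(1-r).$$
Both signs follow. ∎

### A.4 Proof of Corollary 3

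Observe that $|\mathbb E\hat J_{\rm Lin}-J_n|\le\Psi$, and that $u_i(r_i-(Kv)_i)$ takes values in an interval of length $\tau$. Bernstein's bound with $1/\lambda=\gamma+\tau/3$ gives
$$\pm n(\hat J_{\rm Lin}-\mathbb E\hat J_{\rm Lin})\preceq_{\gamma+\tau/3}nV/(2\gamma).$$
Adding Theorem 2 and summing over the two signs shows that, for every $\theta$,
$$\mathbb E\exp\Big\{\frac n{\gamma+C\tau}\Big[|\hat J_K-J_n|-\frac V{2\gamma}-C\Delta\Big]\Big\}\le2 .$$
Integrate over $\rho_0$, apply Markov's inequality, and use the change of measure inequality. For (2), take $\gamma=\sqrt{nV/(2\log(2/\delta))}$, or $\gamma=\tau$ if $V=0$. ∎

### A.5 Proof of Theorem 5

By scale invariance, take $z_i=1$. The facts $N(t)\le t$ and $N(At)\le AN(t)$ for $A\ge1$ are used repeatedly.

**Upper bound.** The error never exceeds one, so assume $\sigma\sqrt{\ell/n}\le1$. Then $t_0\ge\sigma^2$. Take $\tau=\max(t_0,2\Lambda)$, so that
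$$b=0,\qquad D\le D_\sigma,\qquad \Psi\le\sigma\sqrt{\ell/n}.$$

With probability at least $1-\delta/4$, every $\omega_j\le2t_1$. On that event $n\Omega=\sum_jY_j$, where
$$Y_j=(N_j(\omega_j)-\tau)_+\mathbb 1\{\omega_j\le2t_1\}.$$
For $t\le2t_1$, one has $N(t)\le2N(t/2)\le\tau\log(e+t^2/t_0^2)$. Hence $e^{Y_j/\tau}\le1+\omega_j^2/t_0^2$, and
$$\mathbb E\exp\Big(\sum_jY_j/\tau\Big)\le(1+\ell/n)^n\le e^\ell .$$
Thus $\Omega\le C\tau\ell/n$ with probability at least $1-\delta/2$. Applying (2) at level $\delta/2$ proves the upper bound.

**Lower bound, step 1: sampling error.** Let $\omega_i=\sigma^2$ with probability $\sigma^{-2}$, and let $\omega_i=r_i=0$ otherwise. When $\omega_i>0$, let $r_i$ be Bernoulli with mean $\frac12\pm\epsilon$, where $\epsilon=\frac18\min(1,\sigma\sqrt{\ell/n})$.

The two laws have values $\frac12\pm\epsilon$ and divergence at most $16n\epsilon^2/\sigma^2\le\ell/4$. Under one of them, any estimator errs by at least $\epsilon$ with probability at least $\delta^{1/4}/4>\delta$. Hence, for every $T$ and every $\delta\le1/8$,
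$$q_T(\sigma,\delta)\ge\tfrac18\min\big(1,\sigma\sqrt{\ell/n}\big).\tag{8}$$
It may now be assumed that $\sigma\sqrt{\ell/n}\le1$.

**Step 2: bias.** Let the $\chi_i$ be independent Bernoulli variables with mean $1/(4\sigma^2)$. Set $\omega_i=\frac34+\sigma^2\chi_i$ and $r_i=\chi_i$. This law is in $\mathcal P(\sigma)$, and $v_i=J_n\ge\frac14$.

Write $k=\sigma^2K_{ii}$. Given $\chi_i=1$, the variable $X=(K\omega)_i$ is at least $\frac34$ and has mean $\mu\ge1+\frac34k$. By (1), its variance is at most $k/4$. Conditionally on $\chi_i=1$, therefore,
$$\mathbb E\frac1X=\frac1\mu+\mathbb E\frac{(X-\mu)^2}{\mu^2X}\le\frac{1+k/3}{1+3k/4}\le1-\frac{\min(1,k)}5 .$$
This gives the first of the following inequalities. Theorem 2 with $\tau=2\sigma^2$ gives the second:
$$\mathbb E(J_n-\hat J_K)\ge\frac{D_\sigma}{20},\qquad\|J_n-\hat J_K\|_{L^2}\le C\Big(D_\sigma+\frac\sigma{\sqrt n}\Big).\tag{9}$$
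If $D_\sigma\ge\sigma/\sqrt n$, the Paley–Zygmund inequality shows that the error exceeds $D_\sigma/40$ with probability at least $c$. Otherwise (8) applies. In either case, $q_{\hat J_K}\ge cD_\sigma$ for $\delta$ below a universal constant.

**Step 3: extreme weights.** Let $A=6\sqrt\kappa$. Replacing $t$ by $t/A$ in the definition of $\Lambda$ loses at most a factor $A$. Values $t<At_0$ contribute at most $At_0$ and are covered by (8). It is therefore enough to consider $At_0\le t\le t_1/A$. Put
$$x=\frac{t^2}{t_0^2},\qquad p=\frac{\sigma^2}{2t^2},\qquad k=\Big\lceil\frac\ell{8\log x}\Big\rceil\le n .$$

Let the $\chi_i$ be independent Bernoulli variables with mean $p$. Set $\omega_i=1-pt+t\chi_i$ and $r_i=1-\chi_i$. This law is in $\mathcal P(\sigma)$, and $J_n\ge1-\sigma^2/t$. With $B=\{j:\chi_j=1\}$,
$$\hat J_K\le\frac1n\sum_i\frac1{1+t(K\chi)_i}\le1-\frac{F(B)}{2n},\qquad F(B)=\sum_i\min\Big(1,t\sum_{j\in B}K_{ij}\Big).$$

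Splitting the sample into $k$ groups of size at least $\lfloor n/k\rfloor$ gives
$$P(|B|\ge k)\ge\big(\tfrac14\min(1,np/k)\big)^k.$$
If $k=1$, this is at least $\min(\frac14,A^2\delta/8)$. If $k\ge2$, then $k\le\ell/(4\log x)$ and $np=\ell/(2x)$, so it is at least $(4x)^{-k}\ge\sqrt\delta$.

Given $|B|\ge k$, a uniformly chosen $k$-subset $B'$ of $B$ is a uniform $k$-subset of the sample. Use the inequality $\min(1,\sum_jf_j)\ge1-\prod_j(1-f_j)$ with $f_j=\min(1,tK_{ij})$. By Maclaurin's inequality, the mean of a product of non-negative numbers over $k$-subsets is at most the $k$th power of their mean. Hence
$$\mathbb EF(B')\ge\sum_i\big[1-(1-N_i(t)/n)^k\big]\ge\frac{\min(n,kN(t))}{2\kappa}.$$
Also, $F(B')\le\min(n,kN(t))$ always. So $F(B)\ge\min(n,kN(t))/(4\kappa)$ with conditional probability at least $1/(4\kappa)$.

For $\delta<1/(16\kappa^2)$, the unconditional probability of this event exceeds $\delta$. Therefore
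$$q_{\hat J_K}(\sigma,\delta)\ge\frac1{8\kappa}\min\Big\{1,\frac{\ell N(t)}{8n\log(e+x)}\Big\}-\sigma\sqrt{\frac\ell n}.$$
The last term is absorbed using (8). Combining the three steps proves the lower bound. ∎

### A.6 Proof of Corollary 4

Let $L$ denote $\hat J_{\rm Lin}$ with $\omega_i$ in place of $u_i$. It has mean $J_n$ and variance $V_\infty/n$, and it satisfies Lindeberg's condition.

Take $\tau=\epsilon\sqrt n$. Uniform integrability gives $\sqrt n\,\Psi\to0$, and the trace condition gives $\sqrt nD\to0$. Also $b=0$, $\mathbb E\Omega\le\Psi$ and $\mathbb E|L-\hat J_{\rm Lin}|\le\Psi$. Theorem 2 gives
$$\limsup_n\sqrt n\,\mathbb E|\hat J_K-L|\le C\epsilon.$$
Since $\epsilon$ is arbitrary, the limit follows.

For the converse, use the law leading to (9) with $\sigma=2$. Its $V_\infty$ is bounded above and away from zero. Along a subsequence, $\sqrt nD_\sigma$ is bounded away from zero. There, $(J_n-\hat J_K)/D_\sigma$ is bounded in $L^2$ and has mean at least $1/20$. The normal limit would give it a centred limit in distribution along a further subsequence, which is a contradiction. ∎

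### A.7 Proof of Theorem 6

**(a)** Observe that $D_\sigma\le\sigma\sqrt{\operatorname{tr}K/n}\le\sigma\sqrt{\nu/M}$. At $\delta=1/8$, one has $\Lambda\le t_1\le3\sigma\sqrt n$. Theorem 5 then gives the bound on $\Gamma_0$.

For general $\delta$, use $N(t)\le\min(t,M)$ and the fact that $\psi(y)=y/\log(e+y^2)$ is increasing. These give
$$\frac{\ell\Lambda}n\le\sigma\sqrt{\frac\ell n}\;\psi(M/t_0).$$
If $\sigma\sqrt{\ell/n}\ge\sqrt{(\log M)/M}$, the trivial bound $q\le1$ suffices. Otherwise $M/t_0\le\sqrt{M\log M}$, and so $\psi(M/t_0)\le\sqrt{M/\log M}$. Finally, $n/M\le M/\log M$ on $I$, which absorbs the bias term.

**(b)** Let $t=n/(300\,\Gamma_0(T)^2)$, and let $M$ be the point of $I$ nearest to $t$. By (8), $\Gamma_0(T)\ge1/8$. Together with the definition of $t$, this gives $\Gamma_0(T)\ge c\sqrt{n/M}$.

If $t<\sqrt{n\log n}$, then $n/M\asymp M/\log M$. The second claim then follows from $\Gamma_\infty\ge\Gamma_0$.

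Otherwise $4\le M\le t$. Let $(w_i,r_i)$ equal $(M,1)$ with probability $p$, and $(1,0)$ otherwise. Consider two joint laws.

- Under $P$, $p=1/M$. Then $J_n\ge\frac12$ and $P\in\mathcal P(\sqrt{2M})$.
- Under $Q$, $p=1/M^2$. Then $J_n\le\frac14$ and $Q\in\mathcal P(2)$.

Their divergence satisfies $\mathrm{KL}(P\|Q)\le(n/M)\log M$. Since $\Gamma_0(T)\sqrt{2M\log(8)/n}<\frac18$, it follows that $P(T>\frac38)\ge\frac78$. The second testing inequality gives
$$Q(T>\tfrac38)>e^{-\ell},\qquad\ell=3+2(n/M)\log M.$$
Thus $q_T(2,e^{-\ell})\ge\frac18$, and
$$\Gamma_\infty(T)\ge\tfrac1{16}\sqrt{n/\ell}\ge c\sqrt{M/\log M}.$$

The consequences follow because $(M,3)$-local smoothers exist for every $M\in I$. WIS is $(n,1)$-local, so (a) bounds both of its measures. In particular its $\Gamma_0$ is bounded, which forces $M\asymp n$ in (b). ∎

### A.8 Proof of Corollary 7

Constants may now depend on $d$. Theorem 5 applies, with $t_1\le n$ and $\log(e+t_1^2/t_0^2)\asymp\ell$. Write $m=nh^d$.

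For WIS, $N(t)=t$ on $(0,t_1]$, so $\ell\Lambda\asymp t_1$. For the triangular kernel, $K_{ii}\le C/m$ and $N\le Cm$, so the choice $m=t_0$ matches (8).

For the RBF kernel, $K_{ij}\asymp m^{-1}\exp(-\varrho_{ij}^2/(2h^2))$, where $\varrho$ is distance on the torus. It follows that, for $t\le n$,
$$N(t)\asymp\min\{t,\ m\log^{d/2}(e+t/m)\}.$$
This is immediate for $t\le m$. For $t>m$, put $\beta=1+\log(t/m)$. The lower bound follows by counting grid points within distance $h\sqrt\beta$. The upper bound follows by summing $\min(1,y)\le y^{1/\beta}$ over the grid.

If $d\le2$, the choice $m=t_0$ gives $\Lambda\le Ct_0$, which matches (8).

If $d\ge3$, let $m_0=\sigma\sqrt n\,\ell^{-d/4}$. Taking $m\asymp m_0$ gives
$$\Lambda\le Cm_0\big(\ell^{d/2-1}+\log^{d/2}\ell\big)\le Cm_0\ell^{d/2-1}.$$
Hence $\varepsilon_K\le C\sigma\ell^{d/4}/\sqrt n$.

No bandwidth in the range does better. Since $\ell\Lambda\ge cN(t_1)$, it suffices to check three cases:

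- If $m\le m_0$, then $D_\sigma\ge c\sigma\ell^{d/4}/\sqrt n$;
- If $m_0<m\le\sigma\sqrt n\,\delta^{-1/4}$, then $N(t_1)\ge cm_0\ell^{d/2}=c\sigma\sqrt n\,\ell^{d/4}$;
- For larger $m$, $N(t_1)\ge c\sigma\sqrt n\,\delta^{-1/4}\ge c\sigma\sqrt n\,\ell^{d/4}$. ∎

## References

A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H.-D. Dau. *Sequential Bayesian Computation*. PhD thesis, Institut Polytechnique de Paris, 2022.

L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2016.

K. Hirano, G. W. Imbens and G. Ridder. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71, 2003.

E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 2008.

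O. Jeunen and S. Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. arXiv:2602.14914, 2026.

N. Kallus and M. Uehara. Intrinsically efficient, stable, and bounded off-policy evaluation for reinforcement learning. *NeurIPS*, 2019.

W. M. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.

I. Kuzborskij and C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931, 2019.

I. Kuzborskij, C. Vernade, A. György and C. Szepesvári. Confident off-policy evaluation and selection through self-normalized importance weighting. *AISTATS*, 2021.

T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18, 2016. Numbering as in arXiv:1512.06314.

A. M. Metelli, A. Russo and M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*, 2021.

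P. Milanfar. Symmetrizing smoothing filters. *SIAM Journal on Imaging Sciences*, 6, 2013.

O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

J. Spear, M. Komorowski, R. Pope and E. E. M. Moodie. Kernel weighted importance sampling for off-policy evaluation in contextual bandits. arXiv:2607.15067, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
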